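\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}

\newcommand{\Cqc}{\mathcal{C}_{qc}}
\newcommand{\Cam}{\mathcal{C}_{am}}
\newcommand{\Ccl}{\overline{\mathcal{C}}_{am}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bb}{\mathbf{e}}

\begin{document}

\title[Weak conditional convergence of quasi-concave copulas]{On weak conditional convergence of quasi-concave copulas, sharp comparisons of $D_1$ and $d_\infty$, and consequences for estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
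\maketitle

\section*{Keywords}
Quasi-concave copula, Archimedean copula, Archimax copula, associative copula, Markov kernel, weak convergence, dependence measure

\section*{Abstract}
For bivariate Archimedean copulas, pointwise convergence is known to force weak convergence of almost all conditional distributions. We show that convex upper level sets can replace the generator in this result. We work in any dimension $d$ and condition on one coordinate. Pointwise convergence of quasi-concave copulas to $C$ is equivalent to weak conditional convergence if $C(x,y)<x$ on the open unit cube, as is true for every Archimedean $C$. Without this condition, any two quasi-concave copulas satisfy $D_1\le 9((d-1)d_\infty)^{1/3}$, and the exponent is optimal. On the closure of the Archimax family the order improves to $\sqrt{d_\infty\log(1/d_\infty)}$, which is optimal already for bivariate Archimedean copulas. In this closure, all sequences tending to $C$ converge weakly conditional if the idempotent points of $C$ form a null set, and for $d=2$ only then. In particular the two modes of convergence differ for associative copulas, which answers a question of Kasper, Fuchs and Trutschnig.

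\section{Introduction}

Two copulas can be uniformly close while their conditional distributions are far apart. Kasper, Fuchs and Trutschnig \cite[Theorems 4.2 and 5.1]{KFT} found that this does not happen within the bivariate Archimedean family, nor within the bivariate Extreme Value family. In both, convergence in the uniform metric $d_\infty$, convergence in the conditional metric $D_1$ of \cite{T11}, and weak convergence of almost all conditional distributions (weak conditional convergence) coincide.

Their theorem has since been extended family by family. For associative copulas, which form the closure of the Archimedean family \cite{KMP}, the equivalence of $d_\infty$- and $D_1$-convergence was proved in \cite{KFT2}, and the corresponding question for weak conditional convergence was left open. Multivariate Archimedean copulas, conditioned on $d-1$ coordinates, are treated in \cite{KDT}. Most recently, Dietrich and Trutschnig \cite{DT} showed that uniform and weak conditional convergence agree for bivariate Archimax copulas other than the minimum copula $M$. These results are qualitative and go through convergence of the generating functions. Uniform and $D_1$-convergence also agree for stochastically increasing copulas \cite{SS}, whose kernels are monotone in the conditioning variable.

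We show that neither generating functions nor monotone kernels are needed. Archimedean, associative, Extreme Value and Archimax copulas are all \emph{quasi-concave}, meaning that their upper level sets are convex, and we work with this property alone. In every dimension, quasi-concave copulas tending pointwise to $C$ converge weakly conditional as soon as $C(x,y)<x$ on the open cube (Theorem \ref{thm:main}). Every Archimedean limit meets this condition. For $D_1$ no condition is needed, and the equivalence becomes an inequality: all quasi-concave $d$-dimensional copulas $A,B$ satisfy
\[
D_1(A,B)\le 9\,\big((d-1)\,d_\infty(A,B)\big)^{1/3},
\]
and the exponent cannot be improved (Theorem \ref{thm:holder}).

We then return to the classical families. In the closure of the $d$-dimensional Archimax family, uniform convergence to $C$ implies weak conditional convergence whenever $\{t: C(t,\dots,t)=t\}$ is a Lebesgue null set. For $d=2$ the implication fails for every other limit in this closure (Theorem \ref{thm:idem}), so the question from \cite{KFT2} has a negative answer. Moreover, the largest $D_1$-distance of two bivariate Archimedean, associative or Archimax copulas at uniform distance at most $\eps$ has exact order $\sqrt{\eps\log(1/\eps)}$ as $\eps\to0$ (Theorem \ref{thm:log}). We always condition on a single coordinate, so the result of \cite{KDT} on $d-1$ conditioning coordinates is not contained in ours.

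Some ingredients have predecessors. Convexity of level curves enters one step of the proof in \cite[Lemma 4.8]{KFT}, and our counterexample moves a small exceptional interval around as in \cite[Example 3.3]{KFT}. Combining several bilinear estimates into a bound for a square, as in Section \ref{sec:holder}, is in the spirit of compensated compactness \cite{Tartar}, although no result of that theory is used.

Section 2 fixes the notation. Sections 3 and 4 treat quasi-concave copulas, first qualitatively and then quantitatively. Section 5 deals with Archimax and associative copulas, and Section 6 records what follows for dependence measures and estimation.

\section{Notation and preliminaries}

Fix $d\ge2$. Points of $[0,1]^d$ are written $z=(x,y)$ with $x\in[0,1]$ and $y\in[0,1]^{d-1}$, and vectors are ordered coordinatewise. Lebesgue measure is denoted by $\lambda$ in every dimension, and `almost every' refers to it. The Markov kernel $K_C(x,\cdot)$ of a $d$-dimensional copula $C$ is a regular conditional distribution of $Y$ given $X=x$, where $(X,Y)\sim C$. We write $d_\infty(A,B)=\max|A-B|$ and, as in \cite{T11} for $d=2$,
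\[
D_1(A,B)=\int_{[0,1]^d}\big|K_A(x,[0,y])-K_B(x,[0,y])\big|\dd\lambda(x,y).
\]
Following \cite{KFT}, $C_n$ converges \emph{weakly conditional} to $C$, in symbols $C_n\xrightarrow{wcc}C$, if $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost every $x$. By bounded convergence this implies $D_1(C_n,C)\to0$. The latter implies $d_\infty(C_n,C)\to0$, since $\int|A-B|\dd\lambda\le D_1(A,B)$ and copulas are $1$-Lipschitz for the norm $\|\cdot\|_1$. The Lipschitz property also makes pointwise and uniform convergence equivalent. For a family $\mathcal F$ of copulas we put
\[
\omega_{\mathcal F}(\eps)=\sup\{D_1(A,B): A,B\in\mathcal F,\ d_\infty(A,B)\le\eps\}.
\]

Let $\bb=\frac1{d-1}(1,\dots,1)\in\mathbb R^{d-1}$. By Rademacher's theorem $C$ is differentiable at almost every $z\in(0,1)^d$. At such points set
\[
p_C(z)=\nabla C(z)\cdot(1,0),\qquad q_C(z)=\nabla C(z)\cdot(0,\bb).
\]
Both numbers lie in $[0,1]$. For fixed $y$ the functions $C(x,y)$ and $x-C(x,y)$ are non-decreasing in $x$, and the first has derivative $K_C(x,[0,y])$ for almost every $x$. Thus $p_C(x,y)=K_C(x,[0,y])$ almost everywhere. Since $C(x',y)-C(x,y)$ is non-decreasing in $y$ for $x\le x'$, on the set of points of differentiability
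\begin{equation}\label{eq:mono}
p_C \text{ is non-decreasing in } y,\qquad q_C\text{ is non-decreasing in }x.
\end{equation}

A copula $C$ is \emph{quasi-concave} if all sets $\{C\ge t\}$ are convex; see \cite{AP,Nelsen} for $d=2$. The family $\Cqc^d$ of these copulas is closed with respect to $d_\infty$.

A \emph{generator} is a continuous, convex, strictly decreasing map $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. Its pseudo-inverse is $\psi(s)=\varphi^{-1}(\min\{s,\varphi(0)\})$. A \emph{stable tail dependence function} is a map $\ell(s)=\mathbb E\max_j s_jW_j$ on $[0,\infty)^d$, where the $W_j$ are non-negative random variables with mean $1$. It is convex, non-decreasing, homogeneous and $1$-Lipschitz for $\|\cdot\|_1$, and $\ell(s)\ge\max_js_j$. We call a copula \emph{Archimax} if on $(0,1]^d$ it has the form
\begin{equation}\label{eq:am}
A(x,y)=\psi\big(\ell(\varphi(x),\varphi(y))\big),
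\end{equation}
with $\varphi$ applied to $y$ coordinatewise. For $d=2$ every pair $(\varphi,\ell)$ defines a copula \cite{CFG}; for $d\ge3$ see \cite{CFGN}. The choice $\ell=\|\cdot\|_1$ gives the Archimedean copulas and $\varphi=-\log$ gives the Extreme Value copulas.

We write $\Cam^d$ for the Archimax family and $\Ccl^d$ for its $d_\infty$-closure. The argument of $\psi$ in \eqref{eq:am} is convex in $(x,y)$, so $\Ccl^d\subseteq\Cqc^d$. Every bivariate associative copula is a uniform limit of Archimedean copulas \cite{KMP} and therefore lies in $\Ccl^2$.

\section{Weak conditional convergence of quasi-concave copulas}

Our first main result is the following.

\begin{Th}\label{thm:main}
Let $C,C_1,C_2,\ldots\in\Cqc^d$ and consider the assertions
\begin{enumerate}
\item[(a)] $C_n\to C$ pointwise,
\item[(b)] $D_1(C_n,C)\to0$,
\item[(c)] $C_n\xrightarrow{wcc}C$.
\end{enumerate}
Then \emph{(a)} and \emph{(b)} are equivalent. All three are equivalent if
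\begin{equation}\label{eq:corner}
C(x,y)<x\quad\text{for all }(x,y)\in(0,1)^d.
\end{equation}
\end{Th}

For $d=2$, condition \eqref{eq:corner} says that the corner $(0,1)$ lies in the support of $C$. The proof takes three lemmas. Part (i) of the first one is the classical first order condition for quasi-concavity, see \cite{AE}.

\begin{Lemma}\label{lem:grad}
Let $C\in\Cqc^d$ be differentiable at $z=(x,y)\in(0,1)^d$. Then
\begin{enumerate}
\item[(i)] $\nabla C(z)\cdot(z'-z)\ge0$ whenever $C(z')\ge C(z)$,
\item[(ii)] $(x-C(z))\,p_C(z)\le(d-1)\,q_C(z)$,
\item[(iii)] $(C(1,y)-C(z))\,q_C(z)\le p_C(z)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In (i) we have $C\ge C(z)$ on the segment from $z$ to $z'$. For (ii) apply (i) to $z'=(C(z),1,\dots,1)$. For (iii) put $\delta=C(1,y)-C(z)\le\min_jy_j$ and $z'=(1,y-\delta\bb)$. Then $C(z')\ge C(1,y)-\delta=C(z)$, so $(1-x)p_C(z)\ge\delta q_C(z)$.
\end{proof}

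\begin{Def}
Let $\mathcal F$ be a family of copulas, $C$ a copula and $z\in(0,1)^d$. A statement about $A\in\mathcal F$ and a point $z'$ holds \emph{near $(C,z)$} if there are $\delta>0$ and an open box $U\subseteq(0,1)^d$ containing $z$ such that, for each $A\in\mathcal F$ with $d_\infty(A,C)<\delta$, it holds for almost every $z'\in U$. The point $z$ is \emph{$\mathcal F$-stable for $C$} if $C$ is differentiable at $z$ and, for every $\eta>0$, we have $|p_A(z')-p_C(z)|\le\eta$ near $(C,z)$.
\end{Def}

\begin{Lemma}\label{lem:stable}
\begin{enumerate}
\item[(i)] An $\mathcal F$-stable point is also stable for the $d_\infty$-closure of $\mathcal F$.
\item[(ii)] Let $J\subseteq[0,1]$ be a Borel set such that almost every point of $J\times[0,1]^{d-1}$ is $\mathcal F$-stable for $C$. If $C_n\in\mathcal F$ and $C_n\to C$ pointwise, then $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost every $x\in J$.
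\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The bound $|p_A-p_C(z)|\le\eta$ holds almost everywhere on a box if and only if it holds with $p_A$ replaced by any difference quotient in $x$ formed within the box. The latter property survives uniform limits.

(ii) Apply the definition with $\eta=1/k$ at each stable point. Countably many of the resulting boxes cover all stable points. On each of them $\limsup_n p_{C_n}$ and $\liminf_np_{C_n}$ are almost everywhere within $1/k$ of one constant, and by the argument for (i) so is $p_C$. Letting $k\to\infty$ gives $p_{C_n}\to p_C$ almost everywhere on $J\times[0,1]^{d-1}$.

Hence for almost every $x\in J$ we have $K_{C_n}(x,[0,y])\to K_C(x,[0,y])$ for almost every $y$, and also $K_C(x,[0,1)^{d-1})=1$. For such $x$, any weak limit point of $(K_{C_n}(x,\cdot))_n$ has the same distribution function as $K_C(x,\cdot)$ almost everywhere, and by right-continuity on all of $[0,1)^{d-1}$. It therefore equals $K_C(x,\cdot)$, and weak compactness finishes the proof.
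\end{proof}

The next lemma is the core of the argument. Convexity controls the direction of the gradient of $A$, and \eqref{eq:mono} turns this into control of $p_A$ itself.

\begin{Lemma}\label{lem:local}
Let $C\in\Cqc^d$ be differentiable at $z=(x,y)\in(0,1)^d$ and suppose that $C(z)<x$. Then $z$ is $\Cqc^d$-stable for $C$.
\end{Lemma}

\begin{proof}
Write $p=p_C(z)$, $q=q_C(z)$ and fix $\eta>0$. We first find $a,b\ge0$ with $aq\ge p-\eta$ and $bq\le p+\eta$ such that
\begin{equation}\label{eq:cone}
a\,q_A(z')\le p_A(z')\le b\,q_A(z')\quad\text{near }(C,z).
\end{equation}
If $q=0$, then $p=0$ by Lemma \ref{lem:grad}(ii). The same inequality, applied to $A$, shows that $a=0$ and $b=2(d-1)/(x-C(z))$ will do.

If $q>0$, take $b=(p+\eta)/q$ and $a=\max\{p-\eta,0\}/q$. The derivative of $C$ at $z$ along $\xi=(-1,b\bb)$ equals $\eta$, so there is $t>0$ with $z+t\xi\in(0,1)^d$ and $C(z+t\xi)>C(z)$. Then $A(z'+t\xi)>A(z')$ near $(C,z)$, and Lemma \ref{lem:grad}(i) gives the right inequality in \eqref{eq:cone}. The left one is trivial for $a=0$ and otherwise follows in the same way with $\xi=(1,-a\bb)$.

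Let $U$ be a box for \eqref{eq:cone} and put $\nu=(0,\bb)$. Fix $h>0$ so small that $z\pm h\nu\in U$ and
\[
b\,\frac{C(z+h\nu)-C(z)}h<p+2\eta,\qquad a\,\frac{C(z)-C(z-h\nu)}h>p-2\eta .
\]
By \eqref{eq:mono}, \eqref{eq:cone} and Fubini's theorem, near $(C,z)$ we have
\begin{align*}
p_A(z')&\le\frac1h\int_0^hp_A(z'+t\nu)\dd t\le\frac bh\int_0^hq_A(z'+t\nu)\dd t\\
&=b\,\frac{A(z'+h\nu)-A(z')}h<p+2\eta .
\end{align*}
Averaging over $z'-t\nu$ instead gives $p_A(z')\ge a(A(z')-A(z'-h\nu))/h>p-2\eta$ near $(C,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) hold for all copulas. Under \eqref{eq:corner}, Lemmas \ref{lem:local} and \ref{lem:stable}(ii) give (a)$\Rightarrow$(c). The general implication (a)$\Rightarrow$(b) is contained in Theorem \ref{thm:holder}, whose proof uses only Lemma \ref{lem:grad} from this section.
\end{proof}

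\begin{Rem}
By Theorem \ref{thm:idem}, condition \eqref{eq:corner} cannot simply be omitted. We do not know whether every $C\in\Cqc^d$ violating it is the limit of a sequence in $\Cqc^d$ for which (c) fails.
\end{Rem}

\section{A sharp H\"older inequality}\label{sec:holder}

\begin{Th}\label{thm:holder}
All $A,B\in\Cqc^d$ satisfy
\begin{equation}\label{eq:holder}
D_1(A,B)\le9\,\big((d-1)\,d_\infty(A,B)\big)^{1/3}.
\end{equation}
In particular $(\Cqc^d,D_1)$ is compact. Moreover there is $c_d>0$ such that $\omega_{\Cqc^d}(\eps)\ge c_d\,\eps^{1/3}$ for all sufficiently small $\eps>0$.
\end{Th}

We restrict $A$ and $B$ to lines, where two elementary estimates are available, and then combine these estimates through a pointwise inequality.

\begin{Lemma}\label{lem:line}
Let $g$ be Lipschitz on a compact interval, with $|g|\le\eps$.
\begin{enumerate}
\item[(i)] Let $N_1,N_2$ be defined almost everywhere, take values in $[0,\Lambda]$, and be both non-decreasing or both non-increasing. Then $|\int(N_1-N_2)g'\dd\lambda|\le2\eps\Lambda$.
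\item[(ii)] If $g=f_1-f_2$ with $f_1,f_2$ Lipschitz and quasi-concave, then $\int_{\{f_1'f_2'<0\}}|g'|\dd\lambda\le2\eps$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Write $N_1-N_2=\int_0^\Lambda(\mathbf 1_{\{N_1>t\}}-\mathbf 1_{\{N_2>t\}})\dd t$. For each $t$ the integrand is, up to sign and a null set, the indicator of an interval. The integral of $g'$ over an interval has modulus at most $2\eps$.

(ii) Let $t_i$ maximize $f_i$, say $t_1\le t_2$. Each $f_i$ is non-decreasing before $t_i$ and non-increasing after it. So $\{f_1'f_2'<0\}\subseteq[t_1,t_2]$, and on this interval $g$ is monotone.
\end{proof}

\begin{Lemma}\label{lem:alg}
Let $L\ge1$ and let $p,q,p',q'\in[0,1]$ satisfy $q/L\le p\le Lq$ and $q'/L\le p'\le Lq'$. Put $u=p-p'$, $v=q-q'$ and
\begin{gather*}
G_\sigma=|u-\sigma v|\,\mathbf 1_{\{(p-\sigma q)(p'-\sigma q')<0\}},\\
E=\int_{1/L}^LG_\sigma\frac{\mathrm d\sigma}\sigma,\qquad \Psi=u\log\frac{1+Lq}{1+Lq'}.
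\end{gather*}
Then $u^2\le\frac83(E+\Psi)$.
\end{Lemma}

\begin{proof}
The claim is trivial for $u=0$ and symmetric in the two pairs, so assume $u>0$. Then $p,q>0$ and $s=p/q\in[1/L,L]$. If $q'>0$, put $s'=p'/q'\in[1/L,L]$. Whenever $s'<\sigma<s$ we have
\begin{equation}\label{eq:G}
G_\sigma=u-\sigma v=q(s-\sigma)+q'(\sigma-s').
\end{equation}

Suppose first that $v\le0$. Then $q'\ge q>0$, $p'>0$ and $s'<s$, and \eqref{eq:G} gives $E\ge u\log(s/s')$. Also $\Psi\ge u\log(q/q')$. Hence $E+\Psi\ge u\log(p/p')\ge u^2/p\ge u^2$.

Now suppose that $v>0$, and set $\rho=u-sv=sq'-p'$. Using $L\ge s$ we get
\[
\Psi\ge\frac{uLv}{1+Lq}\ge\frac{usv}{1+p}\ge\frac{u(u-\rho)}2 .
\]
If $\rho\le0$ we are done. If $\rho>0$, then $0<q'<q$, $s'<s$ and $\rho=q'(s-s')$, so \eqref{eq:G} gives
\[
E\ge\frac qs\int_{s'}^s(s-\sigma)\dd\sigma=\frac{q^2(s-s')^2}{2p}\ge\frac{\rho^2}2 .
\]
Therefore $E+\Psi\ge\frac12(u^2-u\rho+\rho^2)\ge\frac38u^2$.
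\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:holder}]
Put $\eps=d_\infty(A,B)$ and $\tau=((d-1)\eps)^{1/3}$. As $D_1\le1$, we may assume $0<\tau<1/9$. Set $L=(d-1)/\tau$, so that $\eps L=\tau^2$. Define the functions $u,G_\sigma,E,\Psi$ on the cube by the formulas of Lemma \ref{lem:alg} with $(p,q,p',q')=(p_A,q_A,p_B,q_B)$. Let $\Omega$ be the set of all $(x,y)$ such that
\[
x-C(x,y)\ge\tau\quad\text{and}\quad C(1,y)-C(x,y)\ge\tau\qquad\text{for both }C\in\{A,B\}.
\]
By Lemma \ref{lem:grad}(ii) and (iii), the hypotheses of Lemma \ref{lem:alg} hold almost everywhere on $\Omega$.

\emph{Step 1: the complement of $\Omega$.} Fix $y$. The first condition fails exactly on an interval starting at $0$. On it we use $|u|\le(1-p_A)+(1-p_B)$. The integral of this bound is the value of $(x-A)+(x-B)$ at the right endpoint, which is at most $2\tau+\eps$. The second condition fails exactly on an interval ending at $1$, where the bound $|u|\le p_A+p_B$ similarly has integral at most $2\tau+2\eps$. Thus each section $\{x:(x,y)\in\Omega\}$ is a compact interval or empty, and
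\begin{equation}\label{eq:off}
\int_{\Omega^c}|u|\dd\lambda\le4\tau+3\eps.
\end{equation}

\emph{Step 2: the term $\Psi$.} By \eqref{eq:mono}, the functions $\log(1+Lq_A)$ and $\log(1+Lq_B)$ are non-decreasing in $x$. Lemma \ref{lem:line}(i), applied to $g=(A-B)(\cdot,y)$ on almost every section of $\Omega$, yields
\[
\int_\Omega\Psi\dd\lambda\le2\eps\log(1+L)\le2\eps L.
\]

\emph{Step 3: the term $E$.} Fix $\sigma>0$ and let $\xi=(1,-\sigma\bb)$. Along almost every line $t\mapsto z+t\xi$, the restrictions of $A$ and $B$ are quasi-concave and have derivatives $p_A-\sigma q_A$ and $p_B-\sigma q_B$ for almost every $t$. By Lemma \ref{lem:line}(ii), the $t$-integral of $G_\sigma$ over the part of the line inside the cube is at most $2\eps$. Parametrize the cube by $t$ and the point where the line enters. For each $j$ with $\xi_j\neq0$ there is one entry face, and the corresponding Jacobian is $|\xi_j|$. Hence $\int G_\sigma\dd\lambda\le2\eps\|\xi\|_1=2\eps(1+\sigma)$, and
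\[
\int_\Omega E\dd\lambda\le2\eps\int_{1/L}^L\frac{1+\sigma}\sigma\dd\sigma\le2\eps(L+2\log L)\le4\eps L.
\]

Lemma \ref{lem:alg} now gives $\int_\Omega u^2\dd\lambda\le16\eps L=16\tau^2$, so $\int_\Omega|u|\dd\lambda\le4\tau$. Adding \eqref{eq:off} and using $3\eps\le3\tau^3\le\tau$, we obtain $D_1(A,B)\le9\tau$.
\end{proof}

Compactness follows because $(\Cqc^d,d_\infty)$ is compact. The next example supplies the lower bound and completes the proof of Theorem \ref{thm:holder}.

\begin{Ex}\label{ex:third}
Let $d=2$, $\tau\in(0,\frac12]$ and $R=(\frac14,\frac12)\times(\frac12,\frac34)$. The Cuadras--Aug\'e copula $A(x,y)=\min\{x,y\}\max\{x,y\}^\tau$ is an Extreme Value copula and equals $xy^\tau$ on $R$. Fix a smooth $\chi\not\equiv0$ with compact support in $R$ such that $\chi$ and its partial derivatives of order at most two are bounded in modulus by $\kappa=10^{-3}$. Put
\[
B=A+g,\qquad g(x,y)=\tau^3\chi(x,y)\sin(x/\tau^2).
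\]
With subscripts denoting derivatives, $|g_x|,|g_{xy}|\le2\kappa\tau$, $|g_y|,|g_{yy}|\le\kappa\tau^3$ and $|g_{xx}|\le2\kappa/\tau$. On $R$ we therefore have
\[
B_x\ge\tfrac12,\qquad0<B_y\le2\tau,\qquad B_{xy}>0,\qquad B_{yy}\le-\tfrac\tau{16},\qquad|B_{xx}|\le\tfrac{2\kappa}\tau .
\]
Since $B_{xy}>0$ on $R$ and $g$ has compact support in $R$, the function $B$ is a copula. Also, on $R$,
\[
B_{xx}B_y^2-2B_{xy}B_xB_y+B_{yy}B_x^2\le8\kappa\tau-\tfrac\tau{64}<0 .
\]
For $x>0$ the map $B(x,\cdot)$ is strictly increasing, so for $t\in(0,1)$ the set $\{B\ge t\}$ is the region above the graph of a continuous function $f$ on $[t,1]$. Where the graph is in $R$, the last display and implicit differentiation give $f''>0$. Outside the support of $\chi$ the graph locally agrees with a level curve of $A$. So $f$ is locally convex, hence convex, and $B\in\Cqc^2$.

We have $d_\infty(A,B)\le\tau^3$, whereas, as $\tau\to0$,
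\[
\int_R|p_A-p_B|\dd\lambda\ge\tau\int_R|\chi|\,|\cos(x/\tau^2)|\dd\lambda-\tau^3=\tau\Big(\frac2\pi\int_R|\chi|\dd\lambda+o(1)\Big).
\]
Taking $\tau=\eps^{1/3}$ settles $d=2$. For $d\ge3$ use the quasi-concave copulas $A(x,\min_jy_j)$ and $B(x,\min_jy_j)$, which have the same uniform distance. Under $\lambda$ the density of $\min_jy_j$ is at least $4^{2-d}$ on $(0,\frac34)$, so their $D_1$-distance is at least $4^{2-d}$ times the integral above.
\end{Ex}

\section{Archimax and associative copulas}

Let $A$ be given by \eqref{eq:am}. The function $w=-D^+\varphi$ is positive and non-increasing on $(0,1)$. The left derivative of $\ell$ in its first argument is $\mathbb E[W_1\mathbf 1\{s_1W_1>\max_{j\ge2}s_jW_j\}]$. Its value at $(\varphi(x),\varphi(y))$ will be denoted by $\beta(x,y)$. Thus $\beta$ takes values in $[0,1]$, is non-increasing in $x$ and is non-decreasing in $y$. For $x\in(0,1)$ and $A(x,y)>0$, the chain rule for one-sided derivatives shows that the right derivative of $A$ in $x$ is
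\begin{equation}\label{eq:kernel}
\partial_x^+A(x,y)=\beta(x,y)\,\frac{w(x)}{w(A(x,y))};
\end{equation}
compare \cite{Dietrich} for $d=2$. Convexity of $\varphi$ also gives
\begin{equation}\label{eq:tangent}
w(x)(x-a)\le\varphi(a)-\varphi(x)\quad\text{and}\quad\varphi(x)\le w(x)
\end{equation}
for $x\in(0,1)$ and $a\in[0,x]$.

\subsection{Weak conditional convergence}
Let $I_C=\{t\in[0,1]:C(t,\dots,t)=t\}$ be the closed set of idempotent points of $C$. Within $\Ccl^d$, condition \eqref{eq:corner} can be weakened to $\lambda(I_C)=0$, and for $d=2$ no further.

\begin{Th}\label{thm:idem}
Let $C\in\Ccl^d$.
\begin{enumerate}
\item[(i)] If $C_n\in\Ccl^d$ and $C_n\to C$ pointwise, then $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost every $x\notin I_C$. In particular $C_n\xrightarrow{wcc}C$ if $\lambda(I_C)=0$.
\item[(ii)] If $d=2$ and $\lambda(I_C)>0$, then some sequence of Archimax copulas converges to $C$ uniformly but not weakly conditional. If $C$ is associative, these copulas can be chosen Archimedean.
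\end{enumerate}
\end{Th}

\begin{Rem}
An Archimax copula $C\ne M$ has $\ell(1,\dots,1)>1$ and so $I_C=\{0,1\}$. Part (i) therefore contains the equivalences of uniform and weak conditional convergence in \cite{KFT} and \cite{DT}. Part (ii) with $C=M$ shows that $M$ has to be excluded in \cite{DT}, and it answers the question from \cite{KFT2}.
\end{Rem}

For part (i) we must handle the points with $C(x,y)=x$. The idea is to read off information about the generator at another point with the same first coordinate, where Lemma \ref{lem:local} applies.

\begin{Lemma}\label{lem:nokink}
Let $C\in\Ccl^d$, and let $x\in(0,1)\setminus I_C$ be such that $C$ is differentiable at $(x,y)$ for almost every $y$. For every $\eta\in(0,1)$ there are $\rho,\delta>0$ such that $w(x+\rho)\ge(1-\eta)\,w(x-\rho)$ for every Archimax copula $A$ with $d_\infty(A,C)<\delta$.
\end{Lemma}

\begin{proof}
Let $(X,Y)\sim C$. As $x\notin I_C$, there are $j$ and $t\in(x,1)$ with $\mathbb P(X\le x,Y_j>t)>0$. Choose $y^0\in(0,1)^{d-1}$ with $y^0_j=t$ and the other coordinates so close to $1$ that $C(1,y^0)>x$. Then $C(x,y^0)<x$, so the Lipschitz function $C(x,\cdot)$ is not constant on the box $\{y\ge y^0\}$. Hence this box has an interior point $y^*$ such that $C$ is differentiable at $z^*=(x,y^*)$ and $q_C(z^*)>0$. Since $y^*$ is not a local extremum of $C(x,\cdot)$, we have $0<C(z^*)<x<C(1,y^*)$. Lemma \ref{lem:grad}(iii) gives $p_C(z^*)>0$.

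By Lemma \ref{lem:local} there are an open box $U\ni z^*$ and $\delta>0$ such that, if $d_\infty(A,C)<\delta$, then $p_A(z_2)\ge(1-\eta)p_A(z_1)>0$ for all $z_1,z_2\in U$ outside a null set. Fix $h>0$ with $z^{**}=(x,y^*+h\bb)\in U$ and $C(z^{**})>C(z^*)$. Let $U_1$ and $U_2$ be the open cubes of side $4\rho$ centred at $z^{**}$ and $z^*$. For small $\rho$ and $\delta$ they lie in $U$, and all $z_i=(x_i,y^i)\in U_i$ satisfy $y^1\ge y^2$ and $A(z_1)>A(z_2)>0$.

Pick such points outside the null set with $x_1<x-\rho$ and $x_2>x+\rho$. Then $\beta(z_2)\le\beta(z_1)$ and $w(A(z_1))\le w(A(z_2))$, so \eqref{eq:kernel} yields
\[
1-\eta\le\frac{p_A(z_2)}{p_A(z_1)}\le\frac{w(x_2)}{w(x_1)}\le\frac{w(x+\rho)}{w(x-\rho)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:idem}\emph{(i)}]
By Lemma \ref{lem:stable} it suffices to show that almost every $z=(x,y)$ with $x\notin I_C$ is $\Cam^d$-stable. Lemma \ref{lem:local} covers the case $C(z)<x$. For each $y$ the set $\{x:C(x,y)=x\}$ is an interval starting at $0$. Discarding a null set, we may thus assume that $C$ is differentiable at $z$, that $x$ is as in Lemma \ref{lem:nokink}, and that $C(b,y)=b$ for some $b\in(x,1)$. Then $p_C(z)=1$.

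Fix $\eta\in(0,1)$, take $\rho$ from Lemma \ref{lem:nokink} and write $z'=(x',y')$. Near $(C,z)$ both $x'$ and $A(z')$ lie in $(x-\rho,x+\rho)$, so $w(x')/w(A(z'))\ge1-\eta$. Near $(C,z)$ we also have $x'<A(b,y')\le b$ and
\[
\beta(z')\ge\frac{\varphi(x')-\varphi(A(b,y'))}{\varphi(x')-\varphi(b)}\ge\frac{A(b,y')-x'}{b-x'}\ge1-\eta .
\]
The first inequality compares the left derivative of $\ell(\cdot,\varphi(y'))$ with the slope of a chord and uses $\ell(\varphi(x'),\varphi(y'))\ge\varphi(x')$. The second is convexity of $\varphi$. By \eqref{eq:kernel}, $(1-\eta)^2\le p_A(z')\le1$ near $(C,z)$, so $z$ is stable.
\end{proof}

Part (ii) rests on the opposite observation: at an almost idempotent point, the generator can be given a large kink with little effect on the copula.

\begin{Lemma}\label{lem:kink}
Let $A\in\Cam^2$ be given by $(\varphi,\ell)$, where $\ell(1,1)\ge1+c$ with $c>0$ and $\ell(s_1,s_2)>s_1$ for $s_2>0$. Let $0<\eps<t<y_0<1$ and $A(t,t)\ge t-\eps$. Let $\tilde A$ be the copula given by $(\tilde\varphi,\ell)$, where $\tilde\varphi=\max\{\varphi,2\varphi-\varphi(t)\}$. Then $d_\infty(A,\tilde A)\le(1+1/c)\eps$, and there is $h>0$ with $K_{\tilde A}(x,[0,y_0])\le\frac12$ for almost every $x\in(t,t+h)$.
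\end{Lemma}

\begin{proof}
The function $\tilde\varphi$ is a generator and equals $\varphi$ on $[t,1]$, so $\tilde A=A$ on $\{A\ge t\}$. Let $(x,y)\in(0,1]^2$ with $A(x,y)<t$, and put $S=\ell(\varphi(x),\varphi(y))$ and $\tilde S=\ell(\tilde\varphi(x),\tilde\varphi(y))$. Then $\tilde S\ge S>\varphi(t)$, so
\begin{equation}\label{eq:tilde}
A(x,y)=\psi(S),\qquad\tilde A(x,y)=\psi\big(\tfrac12(\tilde S+\varphi(t))\big)<t.
\end{equation}
From $2\varphi-\varphi(t)\le\tilde\varphi\le2\varphi$ we get $2S-2\varphi(t)\le\tilde S\le2S$. Consequently the values of $\varphi$ at $A(x,y)$ and $\tilde A(x,y)$ differ by at most $\varphi(t)/2$. On the other hand $\varphi(t-\eps)\ge\varphi(A(t,t))\ge(1+c)\varphi(t)$. By convexity, $\varphi$ drops by at least $c\varphi(t)$ over every subinterval of $[0,t]$ of length $\eps$. This proves the bound on $d_\infty(A,\tilde A)$.

The assumption on $\ell$ gives $A(t,y_0)<t$. At this point $\tilde S=S$, so \eqref{eq:tilde} yields $0<A(t,y_0)\le\tilde A(t,y_0)<t$. Hence $0<\tilde A(x,y_0)<t$ on some interval $(t,t+h)$. As $-D^+\tilde\varphi$ equals $2w$ on $(0,t)$ and $w$ on $(t,1)$, formula \eqref{eq:kernel} shows that $\partial_x^+\tilde A(x,y_0)\le\frac12$ on this interval.
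\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:idem}\emph{(ii)}]
We first choose $A_k\in\Cam^2$ with $\eps_k=d_\infty(A_k,C)\to0$ whose functions $\ell_k$ satisfy the assumptions of Lemma \ref{lem:kink} with a common $c$. If $C$ is associative, take Archimedean copulas and $c=1$. Otherwise $C\ne M$, so $C(s,s)<s$ for some $s\in(0,1)$. For any Archimax sequence tending to $C$, \eqref{eq:tangent} gives $s-A_k(s,s)\le\ell_k(1,1)-1$, so $\liminf_k\ell_k(1,1)>1$. Drop finitely many terms and replace $\ell_k$ by $(1-\eta_k)\ell_k+\eta_k\|\cdot\|_1$, with $\eta_k>0$ small enough to preserve the convergence.

Choose $0<t_1<t_0<y_0<1$ such that $t_0\in I_C$ and $J=I_C\cap[t_1,t_0]$ has positive measure. We may assume $\eps_k<t_1$ for all $k$. Note that $\eps_k>0$, since $A_k(t_0,t_0)<t_0$. For fixed $k$ and each $t\in J$, Lemma \ref{lem:kink} provides a copula $\tilde A_{k,t}$ and an interval $(t,t+h_{k,t})$. These intervals cover all but countably many points of $J$, because the intervals belonging to uncovered points are pairwise disjoint. Hence finitely many of them cover $J$ up to measure $2^{-k}$.

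List the corresponding copulas for $k=1$, then those for $k=2$, and so on. The resulting sequence $(C_n)$ tends to $C$ uniformly, and it is Archimedean if the $A_k$ are. By the Borel--Cantelli lemma, for almost every $x\in J$ we have $K_{C_n}(x,[0,y_0])\le\frac12$ infinitely often. But $C(t_0,t_0)=t_0$ forces $K_C(x,[0,t_0])=1$ for almost every $x\le t_0$. So weak convergence fails for almost every $x\in J$.
\end{proof}

\subsection{The modulus of continuity}
On $\Ccl^d$ the order $\eps^{1/3}$ can be improved, and the improved bound holds for every fixed $y$ with constants independent of $d$.

\begin{Th}\label{thm:log}
Let $A,B\in\Ccl^d$ and $d_\infty(A,B)\le\eps$, where $0<\eps\le1$. For every $y\in[0,1]^{d-1}$,
\begin{equation}\label{eq:log}
\int_0^1\big(K_A(x,[0,y])-K_B(x,[0,y])\big)^2\dd x\le4\eps\big(3+\log\tfrac1\eps\big).
\end{equation}
In particular $D_1(A,B)\le2\sqrt{\eps(3+\log(1/\eps))}$. If $\mathcal F$ is the family of bivariate Archimedean, associative or Archimax copulas, then $\omega_{\mathcal F}(\eps)/\sqrt{\eps\log(1/\eps)}$ stays between two positive constants as $\eps\to0$.
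\end{Th}

Inequality \eqref{eq:log} follows by applying the next lemma to $A$ and to $B$ with $g=(A-B)(\cdot,y)$ and subtracting.

\begin{Lemma}\label{lem:dual}
Let $A\in\Ccl^d$, $y\in[0,1]^{d-1}$, $f=A(\cdot,y)$ and $0<\eps\le1$. Every $1$-Lipschitz function $g$ on $[0,1]$ with $g(0)=0$ and $|g|\le\eps$ satisfies
\[
\Big|\int_0^1f'g'\dd\lambda\Big|\le2\eps\big(3+\log\tfrac1\eps\big).
\]
\end{Lemma}

\begin{proof}
Uniform convergence of $1$-Lipschitz functions implies weak convergence of their derivatives in $L^2$, so we may assume that $A$ is Archimax. Put $m=f(1)$. If $m\in\{0,1\}$, then $f$ is zero or the identity and the claim is clear. Otherwise scale $\varphi$ so that $w(m)=1$.

Let $x_0=\max\{x:x-f(x)\le\eps\}$. Then
\[
\Big|\int_0^{x_0}f'g'\dd\lambda\Big|\le|g(x_0)|+\int_0^{x_0}(1-f')\dd\lambda\le2\eps .
\]
Since $\ell(0,\varphi(y))=\varphi(m)$, we have $\varphi(f(x))\le\varphi(x)+\varphi(m)$. For $x\in(x_0,1)$, \eqref{eq:tangent} therefore gives
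\[
\eps\,w(x)\le w(x)(x-f(x))\le\varphi(m)\le w(m)=1.
\]

On $(x_0,1)$ write $\beta=\beta(\cdot,y)$, and let $h=1/w(f)$ where $f>0$ and $h=0$ elsewhere. The function $h$ is non-decreasing, and $h\le1/\max\{w,1\}$ because $f(x)\le\min\{x,m\}$. By \eqref{eq:kernel}, $P=\beta wh$ equals $f'$ almost everywhere. Define the non-increasing function
\[
N(x)=\beta(x)+\int_0^{w(x)}\frac{\mathrm ds}{\max\{s,1\}}.
\]
Then $0\le P\le\beta\le N\le\Lambda:=2+\log(1/\eps)$, and for $x<x'$
\[
P(x)-P(x')\le\beta(x)-\beta(x')+\big(w(x)-w(x')\big)h(x)\le N(x)-N(x').
\]
So $N$ and $N-P$ are both non-increasing with values in $[0,\Lambda]$. Lemma \ref{lem:line}(i) bounds $|\int_{x_0}^1f'g'\dd\lambda|$ by $2\eps\Lambda$.
\end{proof}

It remains to prove the lower bound in Theorem \ref{thm:log}, and it suffices to do so for Archimedean copulas.

\begin{Ex}\label{ex:log}
For large $n$ put $\alpha=\log n$, $\theta=\alpha/n$ and $\eps_n=\alpha/n^2$. Let $\varphi(x)=e^{-\alpha x}-e^{-\alpha}$, and let $\tilde\varphi$ be its piecewise linear interpolant at the points $k/n$. Let $A$ and $B$ be the bivariate Archimedean copulas generated by $\varphi$ and $\tilde\varphi$.

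\emph{The uniform distance.} The error bound for linear interpolation gives $0\le\tilde\varphi(x)-\varphi(x)\le\frac12\theta^2e^{-\alpha x}$. Put $a=A(x,y)$, $b=B(x,y)$ and $t=\max\{a,b\}\le\min\{x,y\}$. Since $\tilde\varphi(0)=\varphi(0)$, we have $0\le\tilde\varphi(b)-\varphi(a)\le\theta^2e^{-\alpha t}$. If $b<a$, then $\varphi(b)-\varphi(a)\le\tilde\varphi(b)-\varphi(a)$. If $b\ge a$, then $\varphi(a)-\varphi(b)\le\tilde\varphi(b)-\varphi(b)$. In both cases
\[
\alpha e^{-\alpha t}|a-b|\le|\varphi(a)-\varphi(b)|\le\theta^2e^{-\alpha t},
\]
and so $d_\infty(A,B)\le\theta^2/\alpha=\eps_n$.

\emph{The conditional distance.} For large $n$, both copulas are positive on the rectangle $R$ of Example \ref{ex:third}, and there
\[
S:=\alpha(x-A)=\log(1+Z),\qquad Z=e^{\alpha x}(e^{-\alpha y}-e^{-\alpha})\in\Big[\frac1{2\sqrt n},1\Big].
\]
By \eqref{eq:kernel}, $p_A=e^{-S}\ge\frac12$. The slopes of $\tilde\varphi$ form a geometric sequence with ratio $e^{-\theta}$, so on $R$ the function $p_B$ only takes values $e^{-k\theta}$ with $k\in\mathbb Z$. Call a point good if $\operatorname{dist}(S,\theta\mathbb Z)\ge\theta/4$. At good points $|p_A-p_B|\ge\frac12(1-e^{-\theta/4})\ge\theta/16$.

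For fixed $y$ the function $S$ is convex in $x$, with derivative $\alpha Z/(1+Z)\ge\alpha/(4\sqrt n)$. Hence $(\frac14,\frac12)$ splits into intervals of length at most $2/\sqrt n$ that are alternately good and not good. Apart from the first and the last interval, their lengths are non-increasing. The good ones thus have total length at least $\frac18-2/\sqrt n$, and for large $n$
\[
D_1(A,B)\ge\frac\theta{1024},\qquad\text{while}\qquad\sqrt{\eps_n\log(1/\eps_n)}\le\sqrt2\,\theta .
\]
As $\eps_{n+1}/\eps_n\to1$ and $\omega_{\mathcal F}$ is non-decreasing, this proves the lower bound for all small $\eps$.
\end{Ex}

\begin{Rem}
By Theorem \ref{thm:log}, the copula $B$ of Example \ref{ex:third} lies outside $\Ccl^2$ for small $\tau$. So the quasi-concave family is strictly larger than the closure of the Archimax family.
\end{Rem}

\section{Consequences for dependence measures and estimation}

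Let $d=2$ and let $\Pi$ be the product copula. Consider the dependence measures $\zeta_1(C)=3D_1(C,\Pi)$ from \cite{T11} and $r(C)=6\int p_C^2\dd\lambda-2$ from \cite{DSS}. The latter is the population version of Chatterjee's coefficient \cite{Chatterjee}. Their continuity on the Archimedean and Extreme Value families, shown in \cite{KFT}, can now be extended and quantified.

\begin{Cor}\label{cor:dep}
Let $A,B\in\Cqc^2$ and $d_\infty(A,B)\le\eps$, where $0<\eps\le1$. Then
\[
|\zeta_1(A)-\zeta_1(B)|\le27\eps^{1/3},\qquad|r(A)-r(B)|\le108\eps^{1/3}.
\]
If $A,B\in\Ccl^2$, then
\[
|\zeta_1(A)-\zeta_1(B)|\le6\sqrt{\eps\big(3+\log\tfrac1\eps\big)},\qquad|r(A)-r(B)|\le24\eps\big(3+\log\tfrac1\eps\big).
\]
\end{Cor}

\begin{proof}
We have $|\zeta_1(A)-\zeta_1(B)|\le3D_1(A,B)$, and $r(A)-r(B)=6\int(p_A+p_B)(p_A-p_B)\dd\lambda$ has modulus at most $12D_1(A,B)$. The first three bounds thus follow from Theorems \ref{thm:holder} and \ref{thm:log}. The last one follows from the same identity and Lemma \ref{lem:dual}.
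\end{proof}

Now let $C\in\mathcal F\subseteq\Cqc^2$, and let $E_n$ be the empirical copula of $n$ independent observations with continuous marginals and copula $C$. With $a_n=\sqrt{\log\log n/n}$ one has $d_\infty(E_n,C)=O(a_n)$ almost surely \cite[Lemma 1]{JSV}. Fix a $d_\infty$-dense sequence in $\mathcal F$ and let $\hat C_n$ be its first member satisfying
\[
d_\infty(\hat C_n,E_n)<\inf_{A\in\mathcal F}d_\infty(A,E_n)+\tfrac1n .
\]
Then $d_\infty(\hat C_n,C)\le2d_\infty(E_n,C)+1/n$. Inserting this bound into the preceding results gives the following statement, which needs no smoothness of $C$.

\begin{Cor}
With probability one the following assertions hold.
\begin{enumerate}
\item[(i)] $D_1(\hat C_n,C)$, $|\zeta_1(\hat C_n)-\zeta_1(C)|$ and $|r(\hat C_n)-r(C)|$ are $O(a_n^{1/3})$.
\item[(ii)] If $\mathcal F\subseteq\Ccl^2$, then $|r(\hat C_n)-r(C)|=O(a_n\log n)$.
\item[(iii)] If $C$ satisfies \eqref{eq:corner}, or if $\mathcal F\subseteq\Ccl^2$ and $\lambda(I_C)=0$, then $\hat C_n\xrightarrow{wcc}C$.
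\end{enumerate}
\end{Cor}

These rates come from worst-case deterministic inequalities, and we do not claim that they are statistically optimal.

\end{document}
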